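\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\h}{\hat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{\sc Moments of Mutual Information\\ from an Orthogonal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Dirichlet posterior with total count $n$, the mutual information
$I$ of a contingency table is a random variable. Hutter gave its mean
exactly, and its second, third, and fourth central moments up to
$O(n^{-3})$. We give a short proof of all four formulas, including the
error bounds. Multiplied by an independent Gamma variable, $I-E[I]$ splits
into a sum of independent terms and a remainder that is exactly orthogonal
to it. The mean can be read off from this splitting, and the other moments
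reduce to covariances of squared normal variables. No moment tensors of the
Dirichlet distribution and no multivariate Taylor expansion are needed.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A finite sample determines the mutual information $I$ of two discrete
variables only approximately, and the posterior moments of $I$ describe the
uncertainty that is left. For Dirichlet posteriors, Wolf and Wolpert
\cite{WW93} found the first two moments by Laplace convolution, the second
in terms of infinite series. Hutter \cite{Hut02} derived the mean
independently and gave finite formulas, accurate to $O(n^{-3})$, for the
next three central moments. The derivation, which reappears in
\cite{HZ05}, expands $I$ in all cell probabilities, finds the third and
fourth central moment tensors of the Dirichlet distribution by
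distinguishing cases of coinciding indices, and contracts the two. Neither
paper displays this contraction or estimates the $O(n^{-3})$ remainders. We
know of no other derivation of these formulas.

The aim of this note is a complete proof in which that calculation does not
arise. The main step is to use digamma values, in place of logarithms, as
the coefficients of the linear part of $I$. The covariance between the
linear and the nonlinear part, which is where the third derivatives of $I$
enter a Taylor calculation of the variance, then vanishes for every $n$.

The tools are old. Removing a normalization by means of an independent
Gamma variable is common in work on the entropy of random quantum states
\cite{Pag93,Wei20}. Splitting off an orthogonal linear part is the
projection method of Hoeffding and H\'ajek \cite{Hoe48,Haj68}, developed for
Dirichlet functionals by Peccati \cite{Pec08}. Sums over subsets of cells
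are used in \cite{WW93}, and the parity argument that removes half-integer
powers of $n$ is familiar from Edgeworth expansions \cite{Hal92}. Our
contribution is the explicit splitting (\ref{split}) and the proof it
yields.

Section \ref{secMI} fixes the notation and Section \ref{secRes} states the
results. The splitting is set up in Section \ref{secGamma}. Section
\ref{secExact} proves the orthogonality and the formula for the mean.
Section \ref{secApprox} contains the one error estimate we need, and
Section \ref{secMom} applies it to the higher moments. Section
\ref{secRange} comments on the hypotheses.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mutual Information as a Signed Sum}\label{secMI}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $a=ij$ run over the cells of an $r\times s$ table, $r,s\geq2$. Each
cell has a real count $n_a>0$, made up of observations and prior weight.
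Put $n=\sum_an_a$ and $\h_a=n_a/n$. The vector $\pi$ of cell probabilities
has the Dirichlet density proportional to $\prod_a\pi_a^{n_a-1}$.

A {\em block} $B$ is a single cell, a row, a column, or the whole table.
Its sign $\eps_B$ is $-1$ for rows and columns and $+1$ otherwise. For any
array $v$ we write $v_B=\sum_{a\in B}v_a$, and also $v_{i+}$ and $v_{+j}$
for row and column sums. The mutual information is
\begin{equation}\label{mi}
  I=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}}
   =\sum_B\eps_B\,\pi_B\log\pi_B .
\end{equation}
Every cell lies in two blocks of each sign, and the signs of all blocks add
up to $rs-r-s+1$. Thus
\begin{equation}\label{cancel}
  \sum_B\eps_Bv_B=0\quad\text{for every array }v,\qquad
  \sum_B\eps_B=d:=(r-1)(s-1).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results for the Moments of $I$}\label{secRes}
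%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In terms of the arrays
\[
  \ell_{ij}=\log\frac{\h_{ij}}{\h_{i+}\h_{+j}},\qquad
  b_{ij}=\frac1{\h_{ij}}-\frac1{\h_{i+}}-\frac1{\h_{+j}}+1,\qquad
  J_{ij}=\h_{ij}\ell_{ij},
\]
the constants of \cite{Hut02} are
\begin{gather*}
  J=\sum_a\h_a\ell_a,\quad K=\sum_a\h_a\ell_a^2,\quad
  L=\sum_a\h_a\ell_a^3,\quad M=\sum_a\h_ab_a\ell_a,\\
  P=\sum_i\frac{J_{i+}^2}{\h_{i+}}+\sum_j\frac{J_{+j}^2}{\h_{+j}},\qquad
  Q=1-\sum_{ij}\frac{\h_{ij}^2}{\h_{i+}\h_{+j}} .
\end{gather*}
Let $\psi=\Gamma'/\Gamma$. All error terms refer to $n\to\infty$ with $r,s$
fixed. They are uniform in $\h$ as long as $\min_a\h_a$ stays above a
positive constant.

\medskip\noindent{\bf Theorem} (Hutter \cite{Hut02}; for the exact mean see
also \cite{WW93}). {\em For all positive counts,
\begin{equation}\label{mean}
  E[I]=\sum_{ij}\h_{ij}
  \big[\psi(n_{ij}+1)-\psi(n_{i+}+1)-\psi(n_{+j}+1)+\psi(n+1)\big].
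\end{equation}
Furthermore,
\begin{align}
  E[I]&=J+\frac d{2(n+1)}+O(n^{-2}),\label{mean2}\\
  \Var[I]&=\frac{K-J^2}{n+1}
     +\frac{M+d(\frac12-J)-Q}{(n+1)(n+2)}+O(n^{-3}),\label{var}\\
  E[(I-E[I])^3]&=\frac2{n^2}[2J^3-3KJ+L]+\frac3{n^2}[K+J^2-P]
     +O(n^{-3}),\label{third}\\
  E[(I-E[I])^4]&=\frac3{n^2}[K-J^2]^2+O(n^{-3}).\label{fourth}
\end{align}
For fixed $\h$ with $K>J^2$, the skewness is $O(n^{-1/2})$, the kurtosis is
$3+O(n^{-1})$, and $I$ is asymptotically normal.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Gamma Representation}\label{secGamma}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We use the following textbook facts. A Gamma variable $G$ of shape $m$ has
density $g^{m-1}e^{-g}/\Gamma(m)$. Euler's integral and its derivative give
\begin{equation}\label{gam}
  E[G^k]=(m)_k:=m(m+1)\cdots(m+k-1),\qquad
  E[G^k\log G]=(m)_k\,\psi(m+k).
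\end{equation}
A sum of independent Gamma variables is Gamma, and the shapes add. The
vector of summands divided by the sum is Dirichlet, with the shapes as
parameters, and is independent of the sum. Finally \cite[\S6.3]{AS74},
\begin{equation}\label{psi}
  \psi(m+1)=\psi(m)+\frac1m=\log m+\frac1{2m}+O(m^{-2}).
\end{equation}

So we may take $\pi_a=G_a/T$, where the $G_a$ are independent Gamma
variables of shapes $n_a$ and $T=\sum_aG_a$. When this is inserted in
(\ref{mi}), the terms with $\log T$ cancel by (\ref{cancel}), leaving
$TI=\sum_B\eps_BG_B\log G_B$. Define
\begin{gather*}
  \lambda_a=\sum_{B\ni a}\eps_B\,\psi(n_B+1),\qquad
  \mu=\sum_a\h_a\lambda_a,\qquad u_a=\lambda_a-\mu,\\
  R_B=G_B\log G_B-G_B\,\psi(n_B+1)-(G_B-n_B).
\end{gather*}
Here $\mu$ is the right side of (\ref{mean}). Using (\ref{cancel}) again,
$\sum_B\eps_BR_B=TI-\sum_a\lambda_aG_a$. Since $\sum_au_an_a=0$, this is
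the splitting
\begin{equation}\label{split}
  T\,(I-\mu)=X+R,\qquad X:=\sum_au_a(G_a-n_a),\qquad R:=\sum_B\eps_BR_B .
\end{equation}
As $T$ is independent of $I$, we get for every $k\geq1$
\begin{equation}\label{mom}
  (n)_k\,E[(I-\mu)^k]=E[(X+R)^k].
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Mean and Orthogonality}\label{secExact}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
With $m=n_B$, formulas (\ref{gam}) and (\ref{psi}) give
\[
  E[R_B]=0,\qquad
  E[G_BR_B]=m(m+1)\big[\psi(m+2)-\psi(m+1)\big]-m=0 .
\]
The first equation and (\ref{mom}) with $k=1$ show that $E[I]=\mu$, which
is (\ref{mean}).

Moreover, $E[G_aR_B]=0$ for every cell $a$. If $a\notin B$, the two factors
are independent. If $a\in B$, then $G_a/G_B$ is independent of $G_B$, so
$E[G_aR_B]=E[G_a/G_B]\,E[G_BR_B]=0$. Hence $E[XR]=0$. Since
$\Var[G_a]=n_a$, the case $k=2$ of (\ref{mom}) becomes the exact identity
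\begin{equation}\label{pyth}
  \Var[I]=\frac1{n+1}\sum_a\h_au_a^2+\frac{E[R^2]}{n(n+1)} .
\end{equation}

By (\ref{psi}) we have $\lambda_a=\ell_a+b_a/(2n)+O(n^{-2})$, and
$\sum_a\h_ab_a=d$. Averaging over the cells gives
$\mu=J+d/(2n)+O(n^{-2})$, which proves (\ref{mean2}), and
\begin{equation}\label{u}
  u_a=\ell_a-J+\frac{b_a-d}{2n}+O(n^{-2}).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of the Mixed Moments}\label{secApprox}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
From now on only leading terms are needed, and these are Gaussian. Let the
$Z_a$ be independent standard normal variables, and put
\[
  Z^B=\sum_{a\in B}\sqrt{\frac{\h_a}{\h_B}}\,Z_a,\quad
  x(Z)=\sum_a\sqrt{\h_a}\,(\ell_a-J)Z_a,\quad
  q(Z)=\frac12\sum_B\eps_B\big[(Z^B)^2-1\big].
\]

\noindent{\bf Lemma.} {\em For fixed integers $\alpha,\beta\geq0$,}
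\begin{equation}\label{gauss}
  E\big[(X/\sqrt n)^\alpha R^\beta\big]=
  \begin{cases}
    E[x(Z)^\alpha q(Z)^\beta]+O(n^{-1}),&\alpha\text{ even},\\
    O(n^{-1/2}),&\alpha\text{ odd}.
  \end{cases}
\end{equation}

\noindent{\em Proof.}
Let $W_a=(G_a-n_a)/\sqrt{n_a}$. Integration by parts gives Stein's identity
$E[(G_a-n_a)f(G_a)]=E[G_af'(G_a)]$ for polynomials $f$. So the moments
$w_k=E[W_a^k]$ satisfy
\begin{equation}\label{rec}
  w_0=1,\qquad w_1=0,\qquad w_{k+1}=k\,\big(w_{k-1}+w_k/\sqrt{n_a}\big).
\end{equation}
By induction, $w_k=O(n^{-1/2})$ for odd $k$ and $w_k=E[Z_a^k]+O(n^{-1})$
for even $k$. A monomial of odd degree has an odd exponent, while a
monomial of even degree has none or at least two. Since the $W_a$ are
independent, every polynomial $f$ of bounded degree and coefficients
therefore satisfies
\begin{equation}\label{parity}
  E[f(W)]=
  \begin{cases}
    E[f(Z)]+O(n^{-1})&\text{if }f(-z)=f(z),\\
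    O(n^{-1/2})&\text{if }f(-z)=-f(z).
  \end{cases}
\end{equation}

Write $\Ot(n^{-1})$ for a random variable bounded in absolute value by
$Cn^{-1}(1+\|W\|)^C$ for some constant $C$. Its expectation is $O(n^{-1})$.
We need a single Taylor formula,
\[
  (1+y)\log(1+y)-y=\tfrac12y^2-\tfrac16y^3+O(y^4).
\]
It holds uniformly for all $y>-1$, because the error divided by $y^4$ is
continuous for $y\neq0$ and has finite limits at $-1$, $0$, and $\infty$.
Define $W^B$ in the same way as $Z^B$, and put $m=n_B$ and $y=W^B/\sqrt m$,
so that $G_B=m(1+y)$. With (\ref{psi}),
\begin{align*}
  R_B&=m\big[(1+y)\log(1+y)-y\big]-m(1+y)\big[\psi(m+1)-\log m\big]\\
     &=\frac{(W^B)^2-1}2-\frac{(W^B)^3+3W^B}{6\sqrt{n\h_B}}+\Ot(n^{-1}).
\end{align*}
Summing over the blocks, and using (\ref{u}) for $X$, we obtain
\begin{equation}\label{XR}
  R=q(W)+n^{-1/2}c(W)+\Ot(n^{-1}),\qquad X/\sqrt n=x(W)+\Ot(n^{-1}).
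\end{equation}
Here $q$ is even, $x$ is odd, and all that matters about $c$ is that it is
an odd cubic with bounded coefficients. Multiplying out,
\[
  (X/\sqrt n)^\alpha R^\beta
  =\big(x^\alpha q^\beta\big)(W)
   +\beta n^{-1/2}\big(x^\alpha q^{\beta-1}c\big)(W)+\Ot(n^{-1}),
\]
where the middle term is absent for $\beta=0$. The first polynomial has the
parity of $\alpha$ and the second has the opposite parity. Now apply
(\ref{parity}) to each. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Variance, Skewness, and Kurtosis}\label{secMom}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Abbreviate $x=x(Z)$ and $q=q(Z)$. Directly from the definitions,
\[
  \Var[x]=K-J^2,\quad
  \Cov(Z^A,Z^B)=\frac{\h_{A\cap B}}{\sqrt{\h_A\h_B}},\quad
  \Cov(x,Z^B)=\frac{J_B-J\h_B}{\sqrt{\h_B}} .
\]
If $U,V$ are centered and jointly normal with $\Var[V]=1$, then $U$ is
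$\Cov(U,V)\,V$ plus a centered variable independent of $V$, and so
\begin{equation}\label{wick}
  E[U^2(V^2-1)]=2\Cov(U,V)^2 .
\end{equation}

\paragraph{Variance.} By (\ref{wick}),
\[
  E[q^2]=\frac12\sum_{A,B}\eps_A\eps_B\frac{\h_{A\cap B}^2}{\h_A\h_B}.
\]
The four kinds of blocks are four partitions of the table. Let $A$ run
through one of them and $B$ through one that is coarser or the same. Each
$B$ then contributes $\sum_{A\subseteq B}\h_A/\h_B=1$, so the sum without
signs is the number of blocks in the coarser partition. Only rows against
columns are not of this form, and they give $1-Q$ by definition. The
sixteen sums are
\[
\begin{array}{l|cccc}
 &\text{cells}&\text{rows}&\text{columns}&\text{table}\\\hline
 \text{cells }(+)&rs&r&s&1\\
 \text{rows }(-)&r&r&1-Q&1\\
 \text{columns }(-)&s&1-Q&s&1\\
 \text{table }(+)&1&1&1&1
\end{array}
\]
With signs, the four lines add up to $d$, $-Q$, $-Q$, and $0$. Hence
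(\ref{gauss}) and (\ref{u}) give
\[
  E[R^2]=\frac d2-Q+O(n^{-1}),\qquad
  \sum_a\h_au_a^2=K-J^2+\frac{M-dJ}n+O(n^{-2}).
\]
Inserting both in (\ref{pyth}) proves (\ref{var}), since replacing the
denominator $n(n+1)$ by $(n+1)(n+2)$ costs only $O(n^{-3})$.

\paragraph{Third moment.} By (\ref{gauss}), $E[XR^2]$ and $E[R^3]$ are
$O(1)$, and
\[
  E[(X+R)^3]=E[X^3]+3nE[x^2q]+O(1).
\]
Third moments of independent centered variables add, and
$E[(G_a-n_a)^3]=2n_a$ by (\ref{rec}). With (\ref{u}) this gives
\[
  E[X^3]=2n\sum_a\h_au_a^3=2n\,[L-3KJ+2J^3]+O(1).
\]
By (\ref{wick}) and then (\ref{cancel}),
\[
  E[x^2q]=\sum_B\eps_B\frac{(J_B-J\h_B)^2}{\h_B}
         =\sum_B\eps_B\frac{J_B^2}{\h_B}=K-P+J^2 .
\]
Division by $(n)_3$, as in (\ref{mom}), proves (\ref{third}).

\paragraph{Fourth moment.} By (\ref{gauss}), every term of $(X+R)^4$ that
contains $R$ has expectation $O(n)$, and
$E[X^4]=3n^2(K-J^2)^2+O(n)$. Division by $(n)_4$ proves (\ref{fourth}).

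\medskip
Finally, fix $\h$ with $K>J^2$. The claims on skewness and kurtosis follow
from (\ref{var})--(\ref{fourth}). By (\ref{mom}) and (\ref{gauss}), every
moment of $\sqrt n\,(I-\mu)$ tends to the corresponding moment of the
normal variable $x$, which implies convergence in distribution. This
completes the proof of the theorem. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Range of Validity}\label{secRange}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The identities (\ref{mean}) and (\ref{pyth}) hold for all positive counts.
In particular, $\sum_a\h_au_a^2/(n+1)$ is a lower bound for $\Var[I]$ at
every sample size, and it takes $O(rs)$ evaluations of $\psi$ to compute.
Since the expansions are uniform in $\h$, they also cover the usual
situation in which $\h$ varies with $n$, because data accumulate while the
prior weights stay fixed.

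Formulas (\ref{mean})--(\ref{fourth}) were proved without assuming $K>J^2$.
That condition enters only the last sentence of the theorem, and there it
cannot be dropped. Indeed, $K=J^2$ means that $\ell$ is constant, that is,
$\h_{ij}=\h_{i+}\h_{+j}$. Then $x=0$, and by (\ref{mom}), (\ref{gauss}),
and (\ref{XR}) the moments of $n(I-\mu)$ tend to those of $q$. With the
unit vectors $e=(\sqrt{\h_{i+}})_i$ and $f=(\sqrt{\h_{+j}})_j$, the sum
$\sum_B\eps_B(Z^B)^2$ is the quadratic form of the projection
$(1-ee^\top)\otimes(1-ff^\top)$, which has rank $d$. So $2q+d$ has the
$\chi^2_d$ distribution familiar from the classical test of independence,
and the skewness of $I$ tends to $\sqrt{8/d}$.

\end{document}
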